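# The Limits of Adaptive Barrier Smoothing for First-Order Policy Gradient with Frictionless Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

First-Order Policy Gradient (FOPG) estimators can have very large variance in simulators with hard contact. Adaptive Barrier Smoothing (ABS) responds by differentiating a softened complementarity problem whose central-path parameter is chosen along the rollout. We determine how far such choices can reduce the growth of the gradient error, for frictionless time stepping with constant inertia and flat walls. Our first example is a particle beside one wall, driven only by Gaussian exploration noise of variance $\sigma^2$. Every schedule bounded by $\bar\mu$ has mean squared error exponential in the horizon $H$, and the best exponent is $\exp(-\Theta(\bar\mu/\sigma^2))$ as $\bar\mu/\sigma^2\to\infty$. Polynomial error requires $\bar\mu=\Omega(\sigma^2\log H)$, and a biased schedule that smooths three steps after each lift-off attains this order. With any number of walls, Lipschitz rewards and Lipschitz open-loop policies, the error is $O(2^H)$ under every schedule. The base 2 is optimal. For each $\varepsilon\in(0,1)$, one convex polygon forces error $\Omega((2-\varepsilon)^H)$ at infinitely many horizons, for all schedules below a fixed positive ceiling.

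## 1. Introduction

Differentiable simulators allow a policy to be trained by backpropagation through its rollouts. The resulting estimator multiplies one Jacobian per time step, and its variance can grow rapidly with the horizon (Parmas et al., 2018; Metz et al., 2021; Suh et al., 2022). For contact dynamics, a common remedy is to take these Jacobians from a problem softened by a logarithmic barrier (Howell et al., 2022; Pang et al., 2022).

Zhang, Jin and Wang (2023) analyze this remedy for Linear Complementarity Systems (LCS). Their Theorem 4.4 bounds the variance using the $4H$-th power of the model's Lipschitz constant. Their Theorem 4.5 bounds that constant by a quantity of order at least $1/\mu$, where $\mu$ is the central-path parameter. They then propose *Adaptive Barrier Smoothing*, which raises $\mu$ when an inactive contact approaches an obstacle. These upper bounds leave open whether any rule for choosing $\mu$ removes the exponential growth, and how fast the growth can really be.

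We first show that no rule bounded independently of $H$ removes it, even for one particle and one wall. The rule may use the entire history, and it may smooth the rollout, the Jacobians, or both. We also find how much smoothing is needed on this example. The smoothing length $\sqrt\mu$ must be allowed to exceed the exploration noise by a factor of order $\sqrt{\log H}$, and that factor suffices for polynomial error.

We then determine the worst growth rate for frictionless systems with constant inertia and flat walls. In a suitable norm, one time step has Lipschitz constant at most $\sqrt2$, whatever the masses, the walls and $\mu$. Open-loop errors are therefore $O(2^H)$. We construct planar systems, with geometry and noise independent of $H$, whose error grows at a rate arbitrarily close to this bound under every sufficiently small schedule.

## 2. Background

### 2.1. Rigid-Body Dynamics

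Consider the time stepping of Zhang et al. (2023, Eqs. (2.2) and (3.1)) with step size $h$, constant inertia $\mathcal M$ and $m$ affine gap functions. Multiply positions by $\mathcal M^{1/2}$, forces by $h^2\mathcal M^{-1/2}$, and both the impulses and $\mu$ by $h$. We use these units throughout. The state is $x_t=(q_t,q_{t-1})$, and

$$y_t=2q_{t-1}-q_{t-2}+u_t,\qquad q_t=\Pi_\mu(y_t).\tag{2.1}$$

Here $y_t$ is the position predicted without contact, and $q=\Pi_\mu(y)$ solves

$$q=y+\sum_{i=1}^m\lambda_ia_i,\qquad s_i=a_i^\top q+c_i+\kappa\lambda_i,\qquad \lambda_is_i=\mu,\qquad \lambda_i,s_i\ge0.\tag{2.2}$$

The $a_i$ are nonzero, and $\mathcal K=\{q:a_i^\top q+c_i\ge0\text{ for all }i\}$ has nonempty interior. Rigid walls have compliance $\kappa=0$. The LCS matrix is $F=(a_i^\top a_j)_{ij}+\kappa I$. It is a P-matrix, as Zhang et al. assume, whenever $m=1$ or $\kappa>0$.

For $\mu=\kappa=0$, the map $\Pi_\mu$ is the Euclidean projection onto $\mathcal K$. Otherwise, each $\lambda_i$ is a non-increasing function of the gap $a_i^\top q+c_i$. In both cases $\Pi_\mu$ is the proximal map of a convex function. Hence it is firmly nonexpansive, and its Jacobian is symmetric with eigenvalues in $[0,1]$. At a kink we allow any limit of Jacobians. Implicit differentiation gives

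$$D\Pi_\mu(y)=\Big(I+\sum_iw_ia_ia_i^\top\Big)^{-1},\qquad w_i=\frac{\lambda_i}{s_i+\kappa\lambda_i},\tag{2.3}$$

whenever the denominators are positive.

### 2.2. First-Order Policy Gradient

Let $u_t=\pi_t(\theta,x_{t-1},\xi_t)$, where the noises $\xi_t$ are independent. The objective is $\mathcal J(\theta)=\mathbb E\sum_{t=1}^Hr_t(x_t)$, evaluated in the unsmoothed system $\mu=0$.

**Definition 2.1** (Barrier Schedule)**.** A schedule chooses $\nu_t,\mu_t\ge0$ as measurable functions of the history $(x_0,u_1,\dots,x_{t-1},u_t)$. It may depend on $H$ and use independent randomness. The rollout uses $q_t=\Pi_{\nu_t}(y_t)$. Backpropagation uses $P_t=D\Pi_{\mu_t}(y_t)$, with $\mu_t$ held fixed. The schedule has *ceiling* $\bar\mu$ if always $\nu_t,\mu_t\le\bar\mu$.

Exact rollouts have $\nu_t=0$, and fully smoothed rollouts have $\nu_t=\mu_t$. ABS applies a non-increasing function $g$ to a distance, so either version of it is a schedule with ceiling $g(0)$.

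The FOPG estimator is $\widehat g=\sum_tD_t^\top\nabla r_t(x_t)$, where $D_t=(d_t,d_{t-1})$, $D_0=0$, and

$$d_t=P_t\big(2d_{t-1}-d_{t-2}+\partial_x\pi_t\,D_{t-1}+\partial_\theta\pi_t\big).\tag{2.4}$$

We call $d_t$ the *tangent*. With bias $b$ and variance $v$, the mean squared error is

$$\mathcal E=\mathbb E|\widehat g-\nabla\mathcal J|^2=b^2+v .$$

This combination appears in the convergence bound of Zhang et al. (2023, Theorem 4.2). Averaging $M$ independent rollouts leaves an error of at least $\mathcal E/M$.

Our examples use a terminal reward and the open-loop policy

$$u_t=\bar u_t+\theta\,\mathbf e\,\mathbb 1\{t=1\}+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\tag{2.5}$$

where $\mathbf e$ is a unit vector. The gradient is estimated at $\theta=0$. In this case we write (2.4) as $d_t=P_t(2d_{t-1}-d_{t-2})$, with the convention $(d_0,d_{-1})=(0,-\mathbf e)$.

## 3. Adaptive Barrier Smoothing at a Single Contact

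**Definition 3.1** (Single-Wall Task)**.** Take $\mathcal K=[0,\infty)$, $\kappa=0$ and $q_0=q_{-1}=0$. The policy is (2.5) with $\bar u_t=0$, $\mathbf e=1$ and $\sigma>0$. The reward is $q_H$. For a ceiling $\bar\mu$, write $\tau=\bar\mu/\sigma^2$.

Here $\Pi_\mu(y)=(y+\sqrt{y^2+4\mu})/2$. The true gradient satisfies $|\mathcal J'(0)|\le H^2$, and the unbiased likelihood-ratio estimator $q_H\xi_1/\sigma$ has second moment at most $3H^4$. All proofs, including these two bounds, are in Appendix A.

### 3.1. Lower Bound

**Theorem 3.2** (Every Bounded Schedule Has Exponential Error)**.** There is an absolute constant $C$ with the following property. On the single-wall task, for every $\bar\mu\ge0$ and every $H\ge e^{C(1+\tau)}$, every schedule with ceiling $\bar\mu$ satisfies

$$\mathcal E\ge\exp\big(He^{-C(1+\tau)}\big).$$

The system is fixed before the ceiling is chosen, and the ceiling may be arbitrarily large. For any fixed ceiling, a schedule with subexponential bias therefore has exponential variance.

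The proof uses contacts that last exactly one step. Such a contact converts a position perturbation into a velocity perturbation, which a subsequent flight of about $K$ steps multiplies by about $K$. We find flights that cross the smoothing zone so quickly that no schedule can change this gain by more than a constant factor. Their probability is at least $e^{-O(1+\tau)}K^{-3/2}$, so the squared gain $K^2$ dominates for large $K$.

**Discussion on Randomized Smoothing.** The proof uses only the two tail estimates (A.1). They also hold for $y\mapsto\mathbb E(y+w)_+$ whenever $w$ has a density, mean zero and variance at most $\bar\mu$. Theorem 3.2 therefore extends to step-by-step randomized smoothing, even when each expectation is computed exactly.

### 3.2. A Matching Schedule

A *flight* is a maximal run of steps with $y_t>0$. The following schedule leaves the rollout exact and changes at most three Jacobians per flight.

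**Theorem 3.3** (Lift-Off Smoothing)**.** On the single-wall task, let $\nu_t=0$ and

$$\mu_t=\begin{cases}\min\{\bar\mu,\,2y_t^2\}&\text{at the first step of a flight},\\ \min\{\bar\mu,\,3y_t^2/4\}&\text{at its second and third steps},\\ 0&\text{otherwise}.\end{cases}$$

Then, for all $H\ge1$ and $\bar\mu\ge0$,

$$v\le\mathbb E\widehat g^2\le\exp\big(3He^{-\tau/162}\big),\qquad \mathcal E\le2\,\mathbb E\widehat g^2+2H^4 .$$

Unless the ceiling binds, the three Jacobians are $2/3$, $3/4$ and $3/4$. These values cancel the velocity perturbation exactly. Combining the two theorems gives the threshold.

**Corollary 3.4** (Logarithmic Threshold)**.** Let $\mathcal E^*(H,\tau)$ be the infimum of $\mathcal E$ on the single-wall task over all schedules with ceiling $\tau\sigma^2$. For fixed $\tau$,

$$e^{-C(1+\tau)}\le\liminf_{H\to\infty}\frac{\log\mathcal E^*}{H}\le\limsup_{H\to\infty}\frac{\log\mathcal E^*}{H}\le3e^{-\tau/162}.$$

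If $1+\tau\le(\varepsilon/C)\log H$ with $0<\varepsilon<1$, then $\mathcal E^*\ge\exp(H^{1-\varepsilon})$. If $\tau\ge162\log H$, then lift-off smoothing has $v\le e^3$ and $\mathcal E=O(H^4)$.

Lift-off smoothing shows that the dependence on $\tau$ in Theorem 3.2 has the right order. We claim only a polynomial bound on its bias. It also counts the steps since lift-off, which a rule based on distance alone does not do.

## 4. Gradient Variance with Many Contacts

### 4.1. Upper Bound

Equip the state space with the norm

$$\|(q,q')\|_*^2=|q|^2+2|q-q'|^2 .$$

**Theorem 4.1** (Universal Growth Bound)**.** For every system (2.1)–(2.2), every $\mu\ge0$ and every fixed force, one time step is $\sqrt2$-Lipschitz in $\|\cdot\|_*$.

Suppose the rewards are $C^1$ and $L_r$-Lipschitz in this norm. Suppose the policy is $C^1$ in $(\theta,x)$, $L_x$-Lipschitz in the state in this norm, and $L_\theta$-Lipschitz in $\theta$. Then, wherever $\nabla\mathcal J$ exists, every schedule satisfies

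$$v\le\mathcal E\le900\,L_r^2L_\theta^2\;2^H(1+2L_x)^{2H}.$$

For this class of systems, the theorem replaces the bound of Zhang et al. by one that does not deteriorate as $\mu\to0$. Open-loop policies have $L_x=0$. A feedback law with a fixed Lipschitz constant in physical position and velocity has $L_x=O(h)$ as $h\to0$, so the last factor stays bounded over a fixed physical time $hH$.

### 4.2. Lower Bound

**Theorem 4.2** (The Base 2 Is Optimal)**.** For every $\varepsilon\in(0,1)$ there are a convex polygon $\mathcal K\subset\mathbb R^2$, an initial state, a policy (2.5) with $\sigma=1$ and forces $\bar u_t$ of some period $p$, a bounded smooth 1-Lipschitz terminal reward, and constants $\eta,C_0>0$ such that the following holds.

For every $\kappa\in[0,\eta]$, every $H\equiv1\pmod p$ and every schedule with ceiling $\eta$,

$$\mathcal E\ge\frac{(2-\varepsilon)^H}{20}-C_0^2,\qquad\text{while}\qquad \sup_\theta|\mathcal J'(\theta)|\le C_0,\quad\sup_\theta|\mathcal J''(\theta)|\le C_0 .$$

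The objective is thus smooth uniformly in $H$. Taking $\kappa=0$ gives rigid walls, and taking $\kappa>0$ gives a P-matrix.

The factor $\sqrt2$ comes from the regular octagon. Suppose the particle is pressed against a new wall at each step, with each wall turned by $45^\circ$ from the last. Then $2d_{t-1}$ projects to length $\sqrt2|d_{t-1}|$, while $d_{t-2}$ projects to zero. The noise is amplified too, so such an orbit is soon abandoned. We therefore add a side with many vertices, which rounds the displacement to a grid. Inertia subtracts the rounded value at the next step. This returns the particle to a bounded region at only a constant cost in the tangent.

## 5. Related Work

**Differentiable Simulation.** Equation (2.1) is the frictionless, inelastic form of position-level time stepping (Stewart & Trinkle, 1996; Paoli & Schatzman, 1999). Parmas et al. (2018), Metz et al. (2021) and Suh et al. (2022) relate large first-order variance to chaos and stiffness. The closest work is Zhang et al. (2023), whose model and estimator we study. We know of no earlier lower bound that covers all bounded adaptive barrier schedules.

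**Smoothing Techniques.** Pang et al. (2022) relate barrier smoothing to randomized smoothing for simple systems. Pfrommer et al. (2024) write the Jacobian of a barrier controller as a convex combination of exact Jacobians. This already gives a one-step bound that depends on the problem data but not on the barrier weight. Recent simulators smooth the backward pass (Kim et al., 2026; Fan et al., 2026), which is one reason Definition 2.1 has two parameters. Our lower bounds do not cover truncation or clipping, which Fan et al. also use.

**Momentum Methods.** The tangent recursion also describes perturbations of Nesterov's method as its momentum tends to one. Attia and Koren (2021) prove $\exp(\Theta(T))$ worst-case instability for that method, without matching bases. The mechanism of one zero multiplier followed by free motion is theirs. Theorem 3.2 shows that Gaussian noise produces this pattern often enough to defeat every bounded schedule. The norm in Theorem 4.1 is a quadratic certificate of the kind developed by Lessard et al. (2016). Goujaud et al. (2023) use rotating planar orbits to obtain lower bounds for momentum methods. Pokutta and Stellato (2026) determine the exact convergence rate of Nesterov's method on strongly convex functions. These worst-case constructions concern deterministic trajectories, whereas Theorem 4.2 concerns a second moment under persistent noise.

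**Random Walks.** Lemma A.2 handles a moving boundary by a change of measure of finite energy together with Hölder's inequality. This device is standard in persistence problems (Aurzada & Dereich, 2013).

## 6. Conclusion

On a single wall under Gaussian exploration, adaptive barrier smoothing can achieve polynomial gradient error if its ceiling is a sufficiently large multiple of $\sigma^2\log H$, and cannot if it is a sufficiently small multiple. Across frictionless systems with constant inertia and flat walls, the worst-case open-loop growth factor is 2 per step. The results are asymptotic, and the constant in Theorem 3.2 is large. It remains open whether a rule based on distance alone attains the logarithmic threshold, and how gravity or friction changes it.

## A. Proofs

### A.1. Preliminaries for the Single Wall

Dividing lengths by $\sigma$ changes neither $\widehat g=d_H$ nor $\mathcal J'(0)$. We therefore take $\sigma=1$ and $\bar\mu=\tau$.

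In the exact system $q_t=(y_t)_+$, so

$$|q_t-q_{t-1}|\le|y_t-q_{t-1}|\le|q_{t-1}-q_{t-2}|+|\xi_t|.$$

Hence $q_H\le H\sum_t|\xi_t|$. Differentiating the Gaussian density gives $\mathcal J'(0)=\mathbb E[q_H\xi_1]$. By Hölder's inequality, $|\mathcal J'(0)|\le H^2$ and $\mathbb E[q_H^2\xi_1^2]\le3H^4$.

For $y\ne0$ and $0\le\mu\le\tau$, the formula for $\Pi_\mu$ gives

$$0\le\Pi_\mu(y)-y_+\le\frac{\tau}{|y|},\qquad\big|\Pi_\mu'(y)-\mathbb 1\{y>0\}\big|\le\frac{\tau}{y^2}.\tag{A.1}$$

For randomized smoothing, the first estimate follows from Jensen's inequality and $(|w|-|y|)_+\le w^2/(4|y|)$. The second is Chebyshev's inequality.

### A.2. Proof of Theorem 3.2

Condition on the schedule's internal randomness, and continue the rollout beyond $H$ without smoothing. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Put $R=15\sqrt{1+\tau}$.

Call time $t$ *ready* if $q_t,q_{t-1}\in[0,3R]$, $d_{t-1}\neq0$ and $|d_t|\le|d_{t-1}|/10$. Time 0 is ready. In the next two lemmas we condition on the history up to a ready time and renumber that time as 0. For $n\ge2$, let $G_n$ be the event

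$$y_j\ge R\min\{j,n-j\}^{5/4}\quad(1\le j<n),\qquad y_{n-1}\le2R,\qquad y_n\le-R.\tag{A.2}$$

These events are disjoint, because $n$ is the first index with $y_n<0$.

**Lemma A.1** (Gain of a Flight)**.** On $G_n$, we have $|d_j|\ge\frac23j\,|d_{-1}|$ for $1\le j<n$, and time $n$ is ready.

*Proof.* The tangent recursion is linear once the $P_j$ are given, so normalize $d_{-1}=-1$. Let $f_j=2d_{j-1}-d_{j-2}$, so that $d_j=f_j-(1-P_j)f_j$. Solving the recursion gives

$$f_j=j+(j+1)d_0-\sum_{i=1}^{j-1}(j-i+1)(1-P_i)f_i .$$

For $i<j\le n$, (A.1) and (A.2) give $|1-P_i|\le\min\{i,n-i\}^{-5/2}/225$. Also,

$$(j-i+1)\,i\le2(j-i)\,i\le2j\min\{i,n-i\}.$$

If $|f_i|\le2i$ for all $i<j$, it follows that

$$|f_j-j|\le\frac j5+\frac{4j}{225}\cdot2\sum_{i\ge1}i^{-3/2}\le0.3\,j .$$

By induction, $0.7j\le f_j\le1.3j$ for all $j\le n$.

For $j<n$ we have $P_j\ge224/225$, so $d_j\ge2j/3$. At the last step, $|d_n|\le1.3n/225\le d_{n-1}/10$. Finally, (A.1) gives $0\le q_{n-1}\le2R+\tau/R\le3R$ and $0\le q_n\le\tau/R\le 3R$. □

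**Lemma A.2** (Probability of a Flight)**.** There is an absolute constant $C_1$ such that, for every integer $K\ge32R^4$, the event $G=\bigcup_{n=2K+1}^{3K}G_n$ satisfies

$$\mathbb P(G)\ge e^{-C_1R^2}K^{-3/2}.$$

*Proof.* We first bound the probability of $G$ under a reference law $\mathbb Q$ that does not depend on the schedule. Let $\zeta_1,\zeta_2,\dots$ be independent standard normals, and put $S_j=\sum_{i\le j}\zeta_i$ and $I_j=\sum_{i\le j}S_i$. Under $\mathbb Q$, let $y_j=B_j+I_j$, where

$$B_j=Rj^{5/4}+36j^2/\sqrt K\quad(0\le j\le K),$$

$B_{-1}=0$, and $B_j=2B_{j-1}-B_{j-2}$ for $j>K$. The second differences $\beta_j=B_j-2B_{j-1}+B_{j-2}$ vanish for $j>K$. For $j\le K$ they satisfy $|\beta_j|\le CRj^{-3/4}+72/\sqrt K$. Hence

$$\sum_j\beta_j^2\le CR^2.\tag{A.3}$$

*Step 1: ascent.* Let $T$ be the first $j\ge1$ with $S_j\le0$. Sparre Andersen's theorem (Feller, 1971, Section XII.7) states that a random walk with a continuous symmetric step distribution has

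$$\mathbb Q(T>K)=4^{-K}\binom{2K}{K}\ge\frac1{2\sqrt K}.$$

Given that a step from $s\ge0$ crosses zero, the undershoot has density proportional to $e^{-x^2/2-sx}$ on $x\ge0$. Its mean is therefore at most $\sqrt{2/\pi}<1$. Optional stopping gives

$$\mathbb E_{\mathbb Q}[S_j;T>j]=\mathbb E_{\mathbb Q}[-S_T;T\le j]\le1 .$$

Thus $\mathbb E_{\mathbb Q}[S_K+I_K/K;T>K]\le2$. By Markov's inequality, the event

$$A=\{T>K,\ S_K+I_K/K\le8\sqrt K\}$$

has probability at least $1/(4\sqrt K)$. On $A$ we have $y_j\ge Rj^{5/4}$ for $j\le K$. Since $R\le K^{1/4}$, we also have

$$X:=y_K\in[36K^{3/2},45K^{3/2}],\qquad V:=y_K-y_{K-1}\in[0,82\sqrt K].$$

*Step 2: descent.* Condition on a path in $A$ up to time $K$. Fix $n\in[2K+1,3K]$ and put $N=n-1-K$, so that $K\le N<2K$. Then $y_{K+j}=X+jV+I'_j$, where $(S',I')$ is an independent copy of $(S,I)$. Define

$$\alpha_j=\frac{\operatorname{Cov}(I'_j,I'_N)}{\operatorname{Var}(I'_N)},\qquad W_j=I'_j-\alpha_jI'_N\qquad(0\le j\le N).$$

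The Gaussian vector $W$ is independent of $z:=y_{n-1}=X+NV+I'_N$, and $W_N=0$. The increments

$$\alpha_j-\alpha_{j-1}=\frac{\sum_{i\le j}(N-i+1)}{\sum_{i\le N}i^2}$$

are positive and increase to $3/(2N+1)$. So $\alpha$ is convex, with $\alpha_0=0$ and $\alpha_N=1$, and

$$|W_j-W_{j-1}|\le\tfrac52\max_{i\le N}|S'_i| .$$

Consider three independent events.

- The first is $\max_j|W_j-W_{j-1}|\le8\sqrt K$. It has probability at least $3/4$, because Kolmogorov's inequality gives $\mathbb Q(\max_{i\le N}|S'_i|>2\sqrt N)\le1/4$.
- The second is $z\in[R,2R]$. It has probability at least $cK^{-3/2}$, because $z$ is Gaussian with mean in $[0,209K^{3/2}]$ and variance in $[K^3/3,8K^3]$.
- The third is $\zeta_n\le0$. It has probability $1/2$.

Suppose all three occur, and write

$$y_{K+j}=\big[X+jV+\alpha_j(z-X-NV)\big]+W_j .$$

The bracket is concave in $j$, since $z-X-NV<0$. It equals $X$ at $j=0$ and $z$ at $j=N$, and $(X-z)/N\ge9\sqrt K$. Moreover, $|W_j|\le8\sqrt K(N-j)$. With $l=N-j$, we obtain

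$$y_{n-1-l}\ge z+l\sqrt K\ge R(l+1)^{5/4}\qquad(0\le l\le N).$$

For $l=0$, the last inequality is $z\ge R$. For $l\ge1$, it follows from $R(l+1)^{5/4}\le2lR(2K)^{1/4}\le l\sqrt K$. Also,

$$y_n=2z-y_{n-2}+\zeta_n\le2R-\sqrt K\le-R .$$

Thus $G_n$ occurs. Summing over the $K$ values of $n$ gives

$$\mathbb Q(G)\ge cK^{-1/2}\cdot K\cdot K^{-3/2}=c/K.\tag{A.4}$$

*Step 3: change of measure.* Adopt the convention $y_0=y_{-1}=0$, and put $\Delta_j=q_j-y_j$ for $j\ge-1$. Under the true law $\mathbb P$,

$$y_j-2y_{j-1}+y_{j-2}=2\Delta_{j-1}-\Delta_{j-2}+\xi_j .$$

Under both laws, $y_j$ is conditionally Gaussian with unit variance. The conditional means differ by $m_j=\beta_j-2\Delta_{j-1}+\Delta_{j-2}$, which is a function of $y_1,\dots,y_{j-1}$.

Readiness gives $|\Delta_0|,|\Delta_{-1}|\le3R$. On $G_n$, (A.1) gives $|\Delta_j|\le R\min\{j,n-j\}^{-5/4}$ for $1\le j<n$. Together with (A.3), this yields $\sum_{j\le n}m_j^2\le\Gamma:=CR^2$ on $G_n$.

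Let $T'$ be the first $j\ge1$ with $y_j<0$, capped at $3K$. The event $G$ is determined by time $T'$, and the likelihood ratio $d\mathbb Q/d\mathbb P$ at that time is

$$L=\exp\sum_{j\le T'}\big(m_j\xi_j-\tfrac12m_j^2\big).$$

On $G$ we have

$$L^3\le e^{3\Gamma}\exp\sum_{j\le T'}\big(3m_j\xi_j-\tfrac92m_j^2\big),$$

and the last exponential has mean one under $\mathbb P$. By Hölder's inequality,

$$\mathbb Q(G)=\mathbb E[L\mathbb 1_G]\le e^{\Gamma}\,\mathbb P(G)^{2/3}.$$

The lemma follows from (A.4), absorbing constants by using $R\ge1$. □

*Proof of Theorem 3.2.* Choose $K=\lceil e^{C_2R^2}\rceil$, with $C_2$ an absolute constant so large that $K\ge32R^4$ and $e^{-C_1R^2}\sqrt K\ge e$. We show by induction on $r\ge1$ that, whenever time $t=H-r$ is ready,

$$\mathbb E[d_H^2\mid\text{history up to }t]\ge d_{t-1}^2\,\frac{e^{r/(3K)-1}}{3K^2}.\tag{A.5}$$

For $r\le3K$, apply Lemma A.2 with $2K$ in place of $K$. With probability at least $e/(2^{3/2}K^2)$, some $G_n$ with $n>r$ occurs. Lemma A.1 then gives $|d_H|\ge\frac23|d_{t-1}|$, which proves (A.5).

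For $r>3K$, some $G_n$ with $2K<n\le3K$ occurs with probability at least $e/K^2$. On that event, time $t+n$ is ready and $|d_{t+n-1}|\ge K|d_{t-1}|$. The induction hypothesis at $r-n$ proves (A.5).

Taking $t=0$ gives $\mathbb E\widehat g^2\ge e^{H/(3K)}/(9K^2)$. This bound survives averaging over the schedule's internal randomness. Therefore

$$\mathcal E\ge\tfrac12\mathbb E\widehat g^2-|\mathcal J'(0)|^2\ge\frac{e^{H/(3K)}}{18K^2}-H^4 .$$

If $H\ge K^2$, then $H/K\ge\sqrt H\ge K$. Since $K$ is large, $e^{H/(12K)}\ge36K^2$ and $e^{H/(4K)}\ge H^4$. Hence $\mathcal E\ge e^{H/(4K)}$. Finally, $4K\le K^2\le e^{C(1+\tau)}$ for an absolute constant $C$. □

### A.3. Proof of Theorem 3.3

*Proof.* Almost surely no $y_t$ equals zero. At a contact step, $q_t=0$ and $d_t=0$. Each flight therefore starts from a tangent state $(0,a)$, where $a$ is $-1$ (for a flight starting at step 1), zero, or the last tangent of the previous flight.

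Number the steps of a flight from 1. Its Jacobians lie in $[1/2,1]$ and equal 1 after the third step. For as long as the flight lasts,

$$d_1=-P_1a,\qquad d_2=2P_2d_1,\qquad d_3=P_3(4P_2-1)d_1 .$$

The expression $P_3(4P_2-1)-2P_2$ is affine in each variable and lies in $[-1/2,1]$ at the four corners of $[1/2,1]^2$. Hence $|d_3-d_2|\le|a|$. Later increments equal $d_3-d_2$, so every flight satisfies $|d_j|\le j|a|$.

Let $\rho=\sqrt{\tau/27}$, and call a flight *bad* if one of its steps has $\xi_j>\rho$. In a flight that is not bad,

$$y_1\le\xi_1\le\rho,\qquad y_2=2y_1+\xi_2\le3\rho,\qquad y_3=3y_1+2\xi_2+\xi_3\le6\rho .$$

Thus the ceiling does not alter the prescribed values, and $(P_1,P_2,P_3)=(2/3,3/4,3/4)$. It follows that $d_1=-2a/3$ and $d_j=-a$ for $j\ge2$. Such a flight does not increase the tangent.

Let $N$ be the number of steps $t\le H$ with $\xi_t>\rho$. There are at most $N$ bad flights, and their lengths $\ell_i$ sum to at most $H$. For any real $n\ge1$, the inequality $\ell\le ne^{\ell/n}$ gives

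$$|d_H|\le\prod_i\ell_i\le n^Ne^{H/n}.$$

The variable $N$ is binomial, with success probability at most $e^{-\rho^2/2}=e^{-\tau/54}$. Therefore

$$\mathbb E d_H^2\le\exp\big(2H/n+Hn^2e^{-\tau/54}\big).$$

Taking $n=e^{\tau/162}$ proves the first claim. The second follows from $|\mathcal J'(0)|\le H^2$. □

### A.4. Proof of Theorem 4.1

*Proof.* Expanding both sides shows that, for all vectors $a,b,c$,

$$2\|(b,c)\|_*^2-\|(a,b)\|_*^2=4\langle a,\,2b-c-a\rangle+|a-2b+2c|^2.\tag{A.6}$$

Let $(b,c)$ be the difference of two states, and $(a,b)$ the difference of their successors under the same force and the same $\mu$. Firm nonexpansiveness says exactly that $\langle a,2b-c-a\rangle\ge0$. This proves the Lipschitz bound. The same inequality holds for $a=P(2b-c)$ whenever $0\preceq P\preceq I$.

Changing the force by $w$ moves the next state by at most $\sqrt3|w|$ in $\|\cdot\|_*$. Put $\gamma=\sqrt2+\sqrt3L_x$. In operator norm, (2.4) gives $\|D_t\|\le\gamma\|D_{t-1}\|+\sqrt3L_\theta$. Summing two geometric series yields

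$$|\widehat g|\le\sqrt3L_rL_\theta\frac{\gamma^{H+1}}{(\gamma-1)^2}\le15L_rL_\theta\,2^{H/2}(1+2L_x)^H .$$

The same recursion applies to the difference of two exact rollouts with common noise and different parameters. So $|\nabla\mathcal J|$ obeys the same bound, and the estimate for $\mathcal E$ follows. □

### A.5. Proof of Theorem 4.2

Describe a convex polygon by one constraint per edge. Call $y$ *regular* if every constraint that is active at its Euclidean projection has a positive multiplier.

**Lemma A.3** (Regular Contacts)**.** On any compact set of regular points, $\Pi_\mu$ and $D\Pi_\mu$ converge uniformly to the Euclidean projection and its Jacobian as $(\mu,\kappa)\to(0,0)$.

*Proof.* Mark the solution for $\mu=\kappa=0$ with a star. By (2.2),

$$\sum_i(\lambda_i-\lambda_i^*)(s_i-s_i^*)=|q-q^*|^2+\kappa\lambda^\top(\lambda-\lambda^*).$$

Expanding the left side gives

$$|q-q^*|^2+\sum_i(\lambda_is_i^*+\lambda_i^*s_i)\le m\mu+\kappa|\lambda^*|^2/4 .$$

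On the compact set, $\lambda^*$ is bounded and each $\lambda_i^*+s_i^*$ is bounded away from zero. Hence $q\to q^*$, $\lambda_i\to0$ for inactive constraints, and $s_i\to0$ for active ones, all uniformly. The active normals are linearly independent, so also $\lambda\to\lambda^*$.

In (2.3), therefore, $w_i\to0$ for inactive constraints and $w_i\to\infty$ for active ones. The inverse converges to the orthogonal projector onto the common kernel of the active normals, which is the exact Jacobian. □

*Proof of Theorem 4.2.* Choose a positive multiple $k$ of 8 with $2^{(k-7)/(k+3)}\ge2-\varepsilon$, and put $p=k+3$. Choose $B$ with $\mathbb P(\max_{j\le p}|\xi_j|>B)\le1/16$, and put $Z=\lceil4^p(2B+4)\rceil$. Let

$$\mathbf n_j=\big(\cos\tfrac{j\pi}4,\sin\tfrac{j\pi}4\big),\qquad\mathbf e_j=\mathbf n_{j+2}.$$

*Step 1: the polygon.* For a large $R$, let $\mathcal K$ be the convex hull of

- the four segments $R\mathbf n_j+[-2Z,2Z]\,\mathbf e_j$, for $j=1,\dots,4$;
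- the point $R\mathbf n_7$;
- the points $U_i=\big(R-\frac{3i^2}{2R}\big)\mathbf n_5+i\,\mathbf e_1$, for integers $|i|\le Z$.

If $R$ is large enough and $|z|\le Z$, then the following inputs are regular and have the stated projections.

| Input $y$ | Projection | Jacobian |
|---|---|---|
| $2R\mathbf n_j+z$, with $1\le j\le4$ | $R\mathbf n_j+\langle\mathbf e_j,z\rangle\mathbf e_j$ | $\mathbf e_j\mathbf e_j^\top$ |
| $2R\mathbf n_7+z$ | $R\mathbf n_7$ | $0$ |
| $2R\mathbf n_5+z$, with $\langle\mathbf e_1,z\rangle\in[4i-1,4i+1]$ | $U_i$ | $0$ |

To check this, let $R\to\infty$ with $Z$ fixed. The generators form six groups, each within $O(1)$ of a different point $R\mathbf n_j$. If $q$ is the stated projection and $x$ belongs to another group, then

$$\langle y-q,x-q\rangle\le-(1-2^{-1/2})R^2+O(R)<0 .$$

This proves the first two rows. For the third, put $s=\langle\mathbf e_1,z\rangle$. For $i'\ne i$,

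$$\langle y-U_i,\,U_{i'}-U_i\rangle=(i'-i)(s-4i)-\tfrac32(i'-i)^2+O(1/R)\le-\tfrac12+O(1/R).$$

So $y-U_i$ lies in the interior of the normal cone at $U_i$.

Fix such an $R\ge2Z^2$. The inputs in the table form a compact set. By Lemma A.3, we can choose $\eta$ so that, for $\mu,\kappa\le\eta$, the smoothed values are within distance 1 of the stated projections. Step 3 will decrease $\eta$ further.

*Step 2: the rollout.* Define targets $\bar q_t$ with period $p$. For $1\le j\le k$, let $\bar q_j=R\mathbf n_{j'}$, where $j'\in\{1,\dots,4\}$ and $j'\equiv j\pmod4$. Let

$$\bar q_{k+1}=R\mathbf n_5,\qquad\bar q_{k+2}=R\mathbf n_1,\qquad\bar q_{k+3}=R\mathbf n_7 .$$

Start from $(\bar q_0,\bar q_{-1})$, and use (2.5) with $\mathbf e=\mathbf e_1$ and $\bar u_t=2\bar q_t-2\bar q_{t-1}+\bar q_{t-2}$. With $\rho_t=q_t-\bar q_t$, this gives

$$y_t=2\bar q_t+z_t,\qquad z_t=2\rho_{t-1}-\rho_{t-2}+\xi_t .$$

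Number the steps of a period from 1, and suppose $|\rho_0|,|\rho_{-1}|\le2B+4$. Call the period *good* if every $|\xi_j|\le B$ and $s=\langle\mathbf e_1,z_{k+1}\rangle$ is within 1 of some multiple $4i$ of 4. Given the first $k$ steps, $s$ is Gaussian with unit variance, and its mean is within 2 of such a multiple. The period is therefore good with conditional probability at least

$$\mathbb P\big(1\le\mathcal N(0,1)\le3\big)-\tfrac1{16}>\tfrac1{16}.$$

In a good period, each step with $|z_j|\le Z$ is covered by the table and satisfies $|\rho_j|\le|z_j|+3$. Induction gives $|z_j|,|\rho_j|\le4^j(2B+4)\le Z$ for $j\le p$. So the table covers the whole period.

Since $\mathbf e_{k-1}\perp\mathbf e_1$, we have $|\langle\mathbf e_1,\rho_{k-1}\rangle|\le1$. The definition of $s$ then gives $|\langle\mathbf e_1,\rho_k\rangle-2i|\le1+B/2$. The third row of the table gives $|\langle\mathbf e_1,\rho_{k+1}\rangle-i|\le1$. The terms in $i$ cancel at the next step, leaving

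$$|\langle\mathbf e_1,z_{k+2}\rangle|\le3+\tfrac32B .$$

Hence $|\rho_{k+2}|\le2B+4$ and $|\rho_{k+3}|\le1$. The next period starts under the same hypothesis, so the first $n$ periods are all good with probability at least $16^{-n}$.

*Step 3: the tangent.* Let $\Phi$ be the linear map $(d_0,d_{-1})\mapsto(d_p,d_{p-1})$ formed from the Jacobians in the table. Its range lies in the span of $\mathbf v=(0,\mathbf e_1)\in\mathbb R^4$. Starting from $\mathbf v$,

$$d_j=-2^{(j-1)/2}\mathbf e_j\ \ (1\le j\le k),\qquad d_{k+1}=0,\qquad d_{k+2}=2^{k/2-1}\mathbf e_1,\qquad d_{k+3}=0 .$$

Thus $\Phi=\Lambda\mathbf v\ell^\top$, where $\Lambda=2^{k/2-1}\ge8$ and $\ell^\top\mathbf v=1$.

Put $\delta=1/(8|\ell|)\le1/8$. Using Lemma A.3, decrease $\eta$ so that two conditions hold. The tangent map $\Phi'$ of every good period satisfies $\|\Phi'-\Phi\|\le\delta/2$, and each smoothed Jacobian is within $1/8$ of its value in the table. For $|w|\le\delta$, we then have

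$$\Phi'(\mathbf v+w)=\alpha(\mathbf v+w'),\qquad\alpha=\Lambda(1+\ell^\top w)\ge\tfrac78\Lambda,\qquad|w'|\le\delta .$$

The initial tangent state is $-\mathbf v$. After $n$ good periods it is therefore $-A(\mathbf v+w)$, with $A\ge(7\Lambda/8)^n$ and $|w|\le1/8$.

*Step 4: the error.* Let the reward be $\chi(\langle\mathbf e_1,q_H\rangle)$, where $\chi$ is smooth, bounded, 1-Lipschitz, and equal to the identity on $[-2Z,2Z]$. Write $H=np+1$. Suppose all $n$ periods are good and $|\xi_H|\le B$. The last step then belongs to the first row of the table with $j=1$, and $\chi'=1$ at its outcome. Therefore

$$|\widehat g|=|\langle\mathbf e_1,d_H\rangle|\ge A\Big(\frac78-\frac{\sqrt5}8\Big)\ge\frac A2 .$$

Consequently,

$$\mathbb E\widehat g^2\ge\frac{15}{64}\Big(\frac{49\Lambda^2}{1024}\Big)^n\ge\frac{2^{(k-7)n}}5\ge\frac{(2-\varepsilon)^H}{10}.$$

Finally, $\theta$ only shifts the mean of the first Gaussian force. Let $r$ be the reward of the exact rollout, and let $\zeta=\langle\mathbf e_1,\xi_1\rangle$. Differentiating the density gives $\mathcal J'=\mathbb E[r\zeta]$ and $\mathcal J''=\mathbb E[r(\zeta^2-1)]$. Both are bounded in absolute value by $C_0=2\sup|\chi|$, for every $\theta$ and $H$. The theorem follows from $\mathcal E\ge\frac12\mathbb E\widehat g^2-C_0^2$. □
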